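# Mutual information in a band-limited nonlinear Schrödinger channel: a short proof that the nonlinear correction is at most quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the channel governed by the nonlinear Schrödinger equation with additive Gaussian noise on a finite frequency grid. The input is Gaussian with a flat spectrum in a band $W$. The field, the noise and the receiver occupy a band $W'\supseteq W$. We prove that the mutual information per input mode differs from $\log(1+\mathrm{SNR})$ by at most a constant times the squared nonlinearity parameter. For $\mathrm{SNR}\ge1$ the constant depends only on the dispersion parameter and on $W'/W$, and not on the SNR or the number of modes. This gives the perturbative result of Terekhov, Reznichenko and Turitsyn with a bound on the whole remainder. The proof uses no expansion. Its main steps are an integration by parts and Jensen's inequality.

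## I. Introduction

The rate at which a noisy channel can carry information with an input distribution $P[X]$ is measured by the mutual information
$$
I_{P[X]}=H[Y]-H[Y|X],
$$
where $H[Y]$ is the entropy of the output and $H[Y|X]$ is its entropy given the input. The supremum over inputs of a given power is the capacity [1]. A linear channel with $M$ complex modes and white Gaussian noise has capacity $M\log(1+1/\epsilon)$, where $1/\epsilon$ is the signal-to-noise ratio (SNR). A Gaussian input attains it. In an optical fibre the Kerr effect couples the signal to the noise [2,3], and one wants to know how much of this formula survives.

Terekhov, Reznichenko and Turitsyn [4] considered this question for the nonlinear Schrödinger equation (NLSE) with Gaussian input and a small nonlinearity parameter $\tilde\gamma$. They found
$$
I_{P[X]}/M=\log(1+1/\epsilon)+O(\tilde\gamma^2)+O(\epsilon). \tag{1}
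$$
The difficulty is that the conditional probability density expands in powers of $\tilde\gamma/\epsilon$, which need not be small. In [4] the classical trajectory and the fluctuations of a path integral are expanded. The terms of orders $\tilde\gamma$, $(\tilde\gamma/\epsilon)^k$ and $\tilde\gamma^2/\epsilon$ are then found to cancel. When the output band is wider than the input band, the last cancellation is checked by computer algebra. The absence of the other singular terms is conjectured.

The same authors later applied Laplace's method about the noiseless solution and evaluated the coefficient of $\tilde\gamma^2$ at leading order in $\epsilon$ [5]. Neither calculation bounds the remainder. The dispersionless channel is treated in [6]. Kramer, Yousefi and Kschischang [7,8] used conservation of power and of phase volume to bound the capacity per mode by $\log(1+\mathrm{SNR})$, with all propagating modes counted. This gives one side of Eq. (1) when the two bands coincide.

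Here we prove both sides for any ratio $r=W'/W\ge1$ of the bands. For the band-limited channel and Gaussian input specified in Sec. II, with dispersion parameter $\tilde\beta$,
$$
\Big|\frac{I_{P[X]}}{M}-\log\Big(1+\frac1\epsilon\Big)\Big|\le c\,r(1+r\epsilon)^2e^{|\tilde\beta|r^2}\,\tilde\gamma^2 \tag{2}
$$
for all $M$, $\tilde\gamma$ and $\epsilon>0$. The letter $c$ always denotes an absolute constant, which may change from line to line. At fixed $r$ and $\tilde\beta$, Eq. (2) implies Eq. (1) uniformly in $M$, and the term $O(\epsilon)$ is not needed.

The idea is to follow the entropy along the fibre without computing the probability density. One differential inequality then bounds both $H[Y]$ and $H[Y|X]$ from above and from below.

The tools are borrowed. De Bruijn's identity and the use of conditional expectations to bound Fisher information are found in Stam and Blachman [9]. The integration by parts is of Bismut–Driver type [10]. For a fixed initial point it is a case of Wang's formula [11, Theorem 3.1]. We prove the version we need by the usual martingale method, as in [12]. The vector $w$ in Sec. III B is a commutator in the manner of DiPerna and Lions [13]. What we add is their combination in an interpolation that gives bounds of both signs.

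Section II describes the model and the properties of the Kerr term. Section III proves Eq. (2). The Supplementary Materials justify two routine analytic steps and give a sharper bound for $W'=W$.

## II. The channel model and the properties of the Kerr term

We use the model and the frequency grid of [4], with all frequencies restricted to $W'$. On a time window $T$ the frequencies are $2\pi k/T$. The band $W'$ contains $M'$ consecutive integers $k$ with $|k|\le M'/2$. The band $W$ contains $M=TW/2\pi$ of them, so $r=M'/M$.

Let $L$ be the channel length, $P_{ave}$ the input power, and $Q$ the noise power per unit frequency and length. With dispersion coefficient $\beta$ and Kerr coefficient $\gamma$, the dimensionless parameters are
$$
\tilde\gamma=\gamma LP_{ave},\qquad \tilde\beta=\beta LW^2,\qquad \epsilon=\frac{QLW}{2\pi P_{ave}}.
$$

We measure distance in units of $L$, power in units of $P_{ave}$, and time in units of $T/2\pi$. A field is then a trigonometric polynomial $u(t)=\sum_{k\in W'}u_ke^{ikt}$. Write $\langle\cdot\rangle$ for the average over $t$. The fields form a real Euclidean space with scalar product $u\cdot v=\mathrm{Re}\langle\bar uv\rangle$ and norm $\|u\|$. The $2M'$ functions $e^{ikt}$, $ie^{ikt}$ are an orthonormal basis.

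The channel equation is
$$
d\psi_z=\big[-i\tilde\beta M^{-2}\partial_t^2\psi_z+V(\psi_z)\big]dz+dB_z,\qquad V(u)=i\tilde\gamma\,\Pi(|u|^2u), \tag{3}
$$
with $\psi_0=X$ and $Y=\psi_1$. Here $\Pi$ is the orthogonal projection onto the band $W'$. The noise $B_z$ is a Brownian motion with variance $qz$ in each real coordinate, where
$$
q=\epsilon/(2M).
$$
The input $X$ is independent of $B$. Its real coordinates in $W$ are independent centred Gaussians of variance $1/(2M)$, and its other coordinates are zero.

The drift in Eq. (3) is orthogonal to $\psi_z$. Hence $\|\psi_z\|^2$ obeys the same Itô equation as it does without drift. In particular, the solution exists for all $z$, all moments of $\sup_{z\le1}\|\psi_z\|$ are finite, and $\mathbb E\|\psi_z\|^2=1+r\epsilon z$.

### A. The derivative of the Kerr term

Call an operator a *filter* if it multiplies each $u_k$ by a real number. Put $F(u)=\langle|u|^4\rangle$. The derivative of $V$ is
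$$
V'(u)v=i\tilde\gamma\,\Pi(2|u|^2v+u^2\bar v).
$$
The quantity $v\cdot V'(u)v=\tilde\gamma\,\mathrm{Re}\langle iu^2\bar v^2\rangle$ changes sign under $v\to iv$. So the two diagonal entries belonging to each mode cancel:
$$
\mathrm{tr}\,[\Lambda V'(u)]=0\quad\text{for every filter }\Lambda. \tag{4}
$$
This is Liouville's theorem, mode by mode. It will remove every term linear in $\tilde\gamma$.

The basis functions have modulus one. By the parallelogram law, each pair $e^{ikt}$, $ie^{ikt}$ contributes at most $2(4+1)\tilde\gamma^2F(u)$ to the squared Hilbert–Schmidt norm of $V'(u)$. Thus
$$
\|V'(u)\|_{HS}^2\le10M'\tilde\gamma^2F(u). \tag{5}
$$

For complex numbers $u$ and $v$ we have $\big||u+v|^2(u+v)-|u|^2u\big|\le3|v|(|u|+|v|)^2$. Let $\zeta$ be a standard Gaussian vector in the space of fields. At each $t$, the value $\sqrt a\,\zeta(t)$ is a complex Gaussian of variance $2M'a$. Therefore
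$$
\mathbb E\|V(u+\sqrt a\,\zeta)-V(u)\|^2\le c\,M'a\,\tilde\gamma^2\big[F(u)+(M'a)^2\big]. \tag{6}
$$

### B. The fourth moment of the field

Apply Itô's formula to $F(\psi_z)$. The Kerr term contributes nothing, because $\nabla F(u)=4\Pi(|u|^2u)$ is orthogonal to $V(u)$. The Itô correction is $4r\epsilon\|\psi_z\|^2$.

Bernstein's inequality [14] states that $\|\partial_tu\|_{L^4}\le n\|u\|_{L^4}$ for trigonometric polynomials of degree at most $n$. With Hölder's inequality, it bounds the contribution of dispersion by $4|\tilde\beta|M^{-2}(M'/2)^2F=|\tilde\beta|r^2F$. Hence
$$
\frac{d}{dz}\mathbb EF(\psi_z)\le|\tilde\beta|r^2\,\mathbb EF(\psi_z)+4r\epsilon(1+r\epsilon z).
$$
Since $\mathbb EF(X)=2$, Gronwall's lemma gives
$$
\mathbb EF(\psi_z)\le2(1+r\epsilon)^2e^{|\tilde\beta|r^2},\qquad 0\le z\le1. \tag{7}
$$

### C. Removal of the dispersion term

Let $U_z$ multiply $u_k$ by $e^{i\tilde\beta zk^2/M^2}$, and put $\phi_z=U_z^{-1}\psi_z$. Then
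$$
d\phi_z=b_z(\phi_z)\,dz+dB_z,\qquad b_z(u)=U_z^{-1}V(U_zu). \tag{8}
$$
From here on $B$ denotes the rotated noise, which is a Brownian motion of the same variance. The operator $U_z$ is orthogonal and commutes with filters. So $b_z$ satisfies Eqs. (4)–(6), with $F(U_zu)$ in place of $F(u)$. The mutual information is unchanged when $Y$ is replaced by $\phi_1$.

## III. Estimate of the nonlinear correction to the mutual information

To treat $H[Y]$ and $H[Y|X]$ together, we start Eq. (8) from $\phi_0=x+G$. Here $x$ is a fixed field. The vector $G$ is centred Gaussian and independent of $B$, and its covariance $\Sigma$ is a filter, possibly singular or zero. Put $\Sigma_z=\Sigma+qz$.

### A. Integration by parts

Define the martingale
$$
N_z=G+B_z-\frac1q\int_0^z\Sigma_s\,b_s'(\phi_s)^{T}dB_s .
$$
We claim that
$$
\mathbb E[f(\phi_z)N_z]=\Sigma_z\,\mathbb E\nabla f(\phi_z) \tag{9}
$$
whenever $f$ is smooth and $f$, $\nabla f$ grow at most polynomially.

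It suffices to prove this for compactly supported $f$ and $b$; see Supplementary Materials, Sec. 1. The function $g_s(u)=\mathbb E[f(\phi_z)\,|\,\phi_s=u]$ then has bounded derivatives and solves
$$
\partial_sg+b_s\cdot\nabla g+\tfrac q2\Delta g=0 .
$$
By this equation and its gradient, along the solution $dg=\nabla g\cdot dB_s$, and $\nabla g$ has drift $-b_s'^{\,T}\nabla g$. Consequently
$$
\frac{d}{ds}\mathbb E[g_s(\phi_s)N_s]=\mathbb E\big[(q-\Sigma_sb_s'^{\,T})\nabla g_s\big]=\frac{d}{ds}\big(\Sigma_s\,\mathbb E\nabla g_s(\phi_s)\big).
$$
The two differentiated quantities agree at $s=0$, by Gaussian integration by parts in $G$. Their equality at $s=z$ is Eq. (9).

### B. The entropy along the fibre

Fix $0<\tau\le q$, and let $\kappa$ be either $+q$ or $-q$. With $\zeta$ independent of $G$ and $B$, put
$$
Z_z=\phi_z+\sqrt{a_z}\,\zeta,\qquad a_z=\tau+(q+\kappa)(1-z).
$$
In the linear channel $Z_z$ would be Gaussian with covariance $\Gamma_z=\Sigma_z+a_z$. Note that $d\Gamma_z/dz=-\kappa$. We follow the excess entropy
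$$
D(z)=H[Z_z]-\tfrac12\log\det(2\pi e\,\Gamma_z).
$$
Since $Z_0$ is Gaussian, $D(0)=0$. Since $Z_1=\phi_1+\sqrt\tau\,\zeta$, the value $D(1)$ is the same for both signs of $\kappa$. One sign will bound it from above and the other from below.

Fix $z$ and introduce
$$
\Xi=\Gamma_z^{-1}(N_z+\sqrt{a_z}\,\zeta),\qquad w=b_z(\phi_z)-b_z(Z_z).
$$
Equation (9) at fixed $\zeta$, together with Gaussian integration by parts in $\zeta$, gives
$$
\mathbb E[f(Z_z)\Xi]=\mathbb E\nabla f(Z_z),\qquad \mathbb E[f(\phi_z)\Xi]=\Gamma_z^{-1}\Sigma_z\,\mathbb E\nabla f(\phi_z).
$$
Let $p_z$ be the density of $Z_z$. The first identity says that
$$
\rho:=-\nabla\log p_z(Z_z)=\mathbb E[\Xi\,|\,Z_z]. \tag{10}
$$
Apply both identities to the components of $b_z$ and sum. The resulting traces vanish by Eq. (4), so
$$
\mathbb E[\Xi\cdot b_z(Z_z)]=0,\qquad \mathbb E[\Xi\cdot w]=0. \tag{11}
$$
By Itô's isometry,
$$
\begin{aligned}
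\mathbb E\|\Xi\|^2&=\mathrm{tr}\big[\Gamma_z^{-2}(\Sigma+a_z)\big]+\frac1q\int_0^z\mathbb E\big\|\Gamma_z^{-1}\big(q-\Sigma_sb_s'(\phi_s)^T\big)\big\|_{HS}^2\,ds\\
&\le\mathrm{tr}\,\Gamma_z^{-1}+\frac1q\int_0^z\mathbb E\|b_s'(\phi_s)\|_{HS}^2\,ds .
\end{aligned} \tag{12}
$$
In the second line we used that the cross term of the square vanishes by Eq. (4), and that $0\le\Gamma_z^{-1}\Sigma_s\le1$.

Now we differentiate the entropy. By Itô's formula, $p_z$ satisfies
$$
\partial_zp_z(y)=-\mathrm{div}\big(p_z(y)\,\mathbb E[b_z(\phi_z)\,|\,Z_z=y]\big)-\tfrac\kappa2\Delta p_z(y),
$$
because $q+da_z/dz=-\kappa$. Multiplying by $-\log p_z$ and integrating by parts (Supplementary Materials, Sec. 1) gives de Bruijn's identity with drift:
$$
\frac{d}{dz}H[Z_z]=\mathbb E[\rho\cdot b_z(\phi_z)]-\frac\kappa2\,\mathbb E\|\rho\|^2 . \tag{13}
$$
Equations (10) and (11) give $\mathbb E[\rho\cdot b_z(Z_z)]=0$, so $b_z(\phi_z)$ may be replaced here by $w$. We complete the square and apply Jensen's inequality:
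$$
\begin{aligned}
-2\kappa\frac{d}{dz}H[Z_z]&=\mathbb E\big\|\mathbb E[\kappa\Xi-w\,|\,Z_z]\big\|^2-\mathbb E\big\|\mathbb E[w\,|\,Z_z]\big\|^2\\
&\le\mathbb E\|\kappa\Xi-w\|^2=q^2\,\mathbb E\|\Xi\|^2+\mathbb E\|w\|^2 .
\end{aligned}
$$
The last equality uses Eq. (11).

Insert Eq. (12). The term $q^2\,\mathrm{tr}\,\Gamma_z^{-1}$ is exactly $-2\kappa$ times the derivative of $\frac12\log\det\Gamma_z$. What remains is
$$
-2\kappa\,\frac{dD}{dz}\le q\int_0^z\mathbb E\|b_s'(\phi_s)\|_{HS}^2\,ds+\mathbb E\|w\|^2 . \tag{14}
$$

By Eqs. (5) and (6), with $a_z\le3q$, both terms on the right carry a factor $q\tilde\gamma^2$. The factor $q$ cancels against $\kappa=\pm q$ on the left. This is why no inverse power of $\epsilon$ appears. Integrating Eq. (14) for each sign of $\kappa$, and using $M'q=r\epsilon/2$, we find
$$
|D(1)|\le c\,M'\tilde\gamma^2\int_0^1\big[\mathbb EF(\psi_z)+r^2\epsilon^2\big]dz, \tag{15}
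$$
where $\psi_z=U_z\phi_z$ starts from $x+G$.

### C. The mutual information

Put $Y_\tau=\phi_1+\sqrt\tau\,\zeta$, with $\phi_0=X$. We use Eq. (15) twice.

- For $H[Y_\tau]$, take $x=0$ and $G=X$.
- For $H[Y_\tau|X]$, take $G=0$ and average over $x$ with the distribution of $X$.

After the averaging, the right-hand sides in the two cases are equal, and Eq. (7) bounds them. The two Gaussian determinants differ only in the $2M$ coordinates of the band $W$. Subtraction gives
$$
\Big|I(X;Y_\tau)-M\log\Big(1+\frac1{\epsilon+2M\tau}\Big)\Big|\le c\,M'\tilde\gamma^2(1+r\epsilon)^2e^{|\tilde\beta|r^2}.
$$

Finally, let $\tau\to0$. Mutual information cannot increase when independent noise is added, and it is lower semicontinuous under weak convergence of the joint law [15]. Hence $I(X;Y_\tau)\to I_{P[X]}$. Dividing by $M$, we obtain
$$
\Big|\frac{I_{P[X]}}{M}-\log\Big(1+\frac1\epsilon\Big)\Big|\le c\,r(1+r\epsilon)^2e^{|\tilde\beta|r^2}\,\tilde\gamma^2 ,
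$$
which is Eq. (2). ∎

The cancellations found in [4] can be read from this bound. At fixed $\epsilon$ the correction has no term linear in $\tilde\gamma$. Its ratio to $\tilde\gamma^2$ stays bounded as $\epsilon\to0$, which excludes the terms $\tilde\gamma^2/\epsilon^2$ and $\tilde\gamma^2/\epsilon$. If $\epsilon\to0$ at any fixed nonzero value of $\tilde\gamma/\epsilon$, then both the correction and its ratio to $\tilde\gamma$ tend to zero. These two limits are the quantities represented in [4] by the series with terms $(\tilde\gamma/\epsilon)^k$ and $\tilde\gamma(\tilde\gamma/\epsilon)^k$.

## IV. Conclusion

For the band-limited NLSE channel with Gaussian input, the mutual information per input mode is $\log(1+\mathrm{SNR})+O(\tilde\gamma^2)$. At fixed $\tilde\beta$ and $W'/W$, the estimate is uniform in $\mathrm{SNR}\ge1$ and in the number of modes. It therefore also bounds the upper and lower limits of the spectral efficiency as $T\to\infty$. The case $W'\ne W$ requires no separate argument.

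For $W'=W$, the Supplementary Materials show that the correction is never positive and that its bound can be taken independent of the dispersion. For $W'\ne W$ our constant grows with $|\tilde\beta|$ and $W'/W$. We have not evaluated the coefficient of $\tilde\gamma^2$ or its behaviour at large dispersion, which are studied in [5].

## Supplementary Materials

### 1. Justification of Eqs. (9) and (13)

**Cutoffs in Eq. (9).** Let $\chi$ be smooth, compactly supported and equal to one on $[0,1]$. Multiply $b_z(u)$ and $f(u)$ by $\chi(\|u\|/R)$, with $R\ge1$.

The new drift is still orthogonal to $u$, so the moments of $\sup_{z\le1}\|\phi_z\|$ are bounded uniformly in $R$. The new $f$, $\nabla f$ and $b'$ obey polynomial bounds independent of $R$. By the Burkholder–Davis–Gundy inequality, the random variables on both sides of Eq. (9) are then bounded in $L^2$ uniformly in $R$.

These variables coincide with the original ones on the event $\sup_{z\le1}\|\phi_z\|<R$, whose probability tends to one. So Eq. (9) passes to the limit $R\to\infty$.

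**Differentiation of the entropy.** Let $\varphi_a$ be the density of $\sqrt a\,\zeta$. Then $p_z(y)=\mathbb E\,\varphi_{a_z}(y-\phi_z)$, and the equation for $p_z$ is Itô's formula for this expression. Its flux is $j_z(y)=\mathbb E[b_z(\phi_z)\varphi_{a_z}(y-\phi_z)]$.

We have $\tau\le a_z\le3q$, and $\phi_z$ has bounded moments of every order. Hence $p_z$, $j_z$, their derivatives in $y$, and $\partial_zp_z$ decay faster than any power of $\|y\|$, uniformly in $z$.

The density $p_z$ is bounded above, and Jensen's inequality gives $\log p_z(y)\ge\mathbb E\log\varphi_{a_z}(y-\phi_z)$. So $|\log p_z|$ grows at most quadratically. Also $\mathbb E\|\rho\|^2<\infty$ by Eqs. (10) and (12). These facts justify the differentiation under the integral and the integration by parts in Eq. (13).

### 2. The case of equal bandwidths

This section is not used in the proof of Eq. (2). We show that for $W'=W$ and any dispersion,
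$$
0\le\log\Big(1+\frac1\epsilon\Big)-\frac{I_{P[X]}}M\le\frac53(1+\epsilon)^2\tilde\gamma^2 . \tag{16}
$$

The first inequality follows by the argument of [7,8]. Replace $B_z$ in Eq. (3) by $B_{\lfloor nz\rfloor/n}$. The channel then alternates the noiseless flow with additions of independent noise. The flow preserves the norm and, by Eq. (4), the volume. An isotropic Gaussian field therefore stays isotropic Gaussian.

The entropy power inequality [9] states that $e^{H/M}$ is superadditive for sums of independent vectors in $\mathbb R^{2M}$. It gives $H[Y|X]\ge M\log(2\pi eq)$, so the mutual information is at most $M\log(1+1/\epsilon)$.

As $n\to\infty$ the solutions converge pathwise, because the drift is locally Lipschitz. Lower semicontinuity gives the first inequality in Eq. (16). The limit $\psi_z$ is also isotropic Gaussian, so $\mathbb EF(\psi_z)=2(1+\epsilon z)^2$.

For the second inequality, note that $D(1)=0$ in the case $G=X$, since the output is Gaussian. In the case $G=0$, take $\kappa=-q$, so that $a_z=\tau$. In Eq. (12) keep the factor $\Gamma_z^{-1}\Sigma_s\le s/z$. After averaging over $x$, Eqs. (5), (6) and (14) give
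$$
\mathbb E_xD(1)\le\frac12\int_0^1\!dz\int_0^z\!ds\,\frac{s^2}{z^2}\,20M\tilde\gamma^2(1+\epsilon)^2+O(\tau)=\frac53M\tilde\gamma^2(1+\epsilon)^2+O(\tau).
$$
Letting $\tau\to0$ as in Sec. III C proves Eq. (16). For comparison, the loss calculated in [6] for the dispersionless channel at large SNR and small nonlinearity is $\tilde\gamma^2/3$ per sample.

## References

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 and 623 (1948).

[2] P. P. Mitra and J. B. Stark, Nature **411**, 1027 (2001).

[3] R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini and B. Goebel, J. Lightwave Technol. **28**, 662 (2010).

[4] I. S. Terekhov, A. V. Reznichenko and S. K. Turitsyn, *Mutual information in nonlinear communication channel. Preliminary analytical results in large SNR and small nonlinearity limit*, arXiv:1411.7477.

[5] I. S. Terekhov, A. V. Reznichenko and S. K. Turitsyn, *Calculation of mutual information for nonlinear communication channel at large SNR*, arXiv:1607.01184.

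[6] I. S. Terekhov, A. V. Reznichenko, Ya. A. Kharkov and S. K. Turitsyn, *Optimal input signal distribution and per-sample mutual information for nondispersive nonlinear optical fiber channel at large SNR*, arXiv:1508.05774.

[7] G. Kramer, M. I. Yousefi and F. R. Kschischang, *Upper bound on the capacity of a cascade of nonlinear and noisy channels*, arXiv:1503.07652.

[8] M. I. Yousefi, G. Kramer and F. R. Kschischang, *Upper bound on the capacity of the nonlinear Schrödinger channel*, arXiv:1502.06455.

[9] A. J. Stam, Inform. Control **2**, 101 (1959); N. M. Blachman, IEEE Trans. Inf. Theory **11**, 267 (1965).

[10] J.-M. Bismut, *Large Deviations and the Malliavin Calculus* (Birkhäuser, 1984); B. K. Driver, J. Math. Pures Appl. **76**, 703 (1997).

[11] F.-Y. Wang, *Integration by parts formula and shift Harnack inequality for stochastic equations*, Ann. Probab. **42**, 994 (2014).

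[12] A. Thalmaier and J. Thompson, *Derivative and divergence formulae for diffusion semigroups*, arXiv:1701.03625.

[13] R. J. DiPerna and P.-L. Lions, Invent. Math. **98**, 511 (1989).

[14] A. Zygmund, *Trigonometric Series*, Vol. II (Cambridge University Press, 1959), Ch. X.

[15] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning* (Cambridge University Press, 2025), Chs. 3 and 4.
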